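# The Limits of the Instrumental Variable Method for Local Average Treatment Regime Effects under Approximate Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the instrumental variable regime (IVR) method of Pham and Chen (2016) extends to instruments with a small direct effect on the outcome. There are $T$ periods, outcomes lie in $[0,1]$, the share of full compliers is at least a fixed constant, and the mean direct effect within each compliance type is at most $\delta$. The answer turns on the independence of compliance types across periods, an assumption that exact identification does not need. Under mutual independence, the usual formula has bias $O(\delta)$ at every horizon. Under pairwise independence, or $k$-wise independence for any fixed $k$, the worst-case width of the identified set for the full compliers' effect is
$$\exp\{-(2/\pi^2+o(1))\log^2(1/\delta)/T\}$$
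when $\sqrt T\ll\log(1/\delta)\ll T$. It stays bounded away from zero when $\log(1/\delta)=O(\sqrt T)$. New weights attain this exponent, and no method improves on it. We also show that the order of independence needed for width $O(\delta)$ at all horizons is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$. An explicit advertising example illustrates the results.

*Keywords:* instrumental variable regime, exclusion restriction, compliance type, limited independence, inclusion–exclusion, lower bound.

## 1. Introduction

When people choose their own treatments over time, a sequence of instruments can recover causal effects without a model for the outcome. Pham and Chen (2016) develop this idea by extending Imbens and Angrist (1994) and Abadie (2003) to one binary instrument per period. Their main target is the local average treatment regime effect (LATRE) for full compliers, the people who follow the instrument in every period. Everyone else is removed by inclusion–exclusion. Blackwell and Pashley (2023) and Picchetti (2026) obtain related formulas for factorial and panel experiments.

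These formulas require that the instruments affect the outcome only through the treatments. In Pham and Chen's example, the instrument is the display of an advertisement, the treatment is a click, and the outcome is a purchase. Displaying an ad may well change a few purchases without any click. With one period and a fixed share of compliers, a direct effect of size $\delta$ causes a bias of order at most $\delta$ (Angrist, Imbens and Rubin, 1996). We ask whether any method has a similar guarantee over many periods. Throughout, outcomes are bounded and the full complier share is at least a constant, so the difficulty does not come from a weak first stage.

The answer depends on a distinctive feature of Pham and Chen's model. Their Assumption 2.5 makes compliance types *pairwise* independent across periods, given the history. The later work shows that exact identification needs no such assumption. We show that independence governs how stable the identification is, and that pairwise independence is too weak.

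Our first result concerns bounds that hold at all horizons. Mutual independence keeps the bias of order $\delta$. Independence of order $k$ leaves a worst-case ambiguity of $k^{-(1+o(1))k}$, however small $\delta>0$ is. Thus no fixed order of independence gives the one-period guarantee.

Our main result gives the trade-off between $\delta$ and the horizon. For fixed $k$ and $\sqrt T\ll\log(1/\delta)\ll T$, the worst-case ambiguity is $\exp\{-(2/\pi^2+o(1))\log^2(1/\delta)/T\}$. For the lower bound we construct two populations with identical observable distributions. One satisfies all of Pham and Chen's assumptions and has a nonzero LATRE. In the other, treatment affects nobody, and the instruments affect at most a fraction $\delta$ of a single compliance type. For the upper bound we replace the inclusion–exclusion weights. The original weights can have bias of order $\delta2^T/T^k$, whereas the error of the new ones vanishes once $\log(1/\delta)/\sqrt T\to\infty$.

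The scale $\sqrt T$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990). The closest results we know (Huang and Viola, 2022; Gao and Gao, 2026) determine the relevant exponents up to constant factors. Our proof finds the leading constant, and it also gives that constant for the approximate weight of the OR function.

Section 2 sets out the model, and Section 3 explains the source of the bias with two periods. Section 4 contains the main results. Section 5 works out the advertising example. Section 6 discusses earlier work and what remains open. The longer proofs are in the appendices.

## 2. The Instrumental Variable Regime Model with Approximate Exclusion

We number the periods $1,\dots,T$. Each user has binary instruments $Z=(Z_1,\dots,Z_T)$, binary treatments $W=(W_1,\dots,W_T)$, and a final outcome $Y$. The potential treatments are $W(z)=(W_1(z_1),\dots,W_T(z_T))$. The potential outcomes are $Y(z,w)\in[0,1]$, and we write $Y(w)=Y(w,w)$.

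**Assumption 2.1** (Consistency and Monotonicity). *We have $W=W(Z)$, $Y=Y(Z,W)$, and $W_j(1)\ge W_j(0)$ for every $j$.*

In period $j$ a user is therefore a complier, an always-taker, or a never-taker. We record this as $G_j\in\{\mathsf c,\mathsf a,\mathsf n\}$ and call $G=(G_1,\dots,G_T)$ the compliance type. Let $C$ be the event that $G_j=\mathsf c$ for all $j$.

**Assumption 2.2** (Randomization and Positivity). *$Z$ is independent of the collection of potential treatments and outcomes, and $P(Z=z)>0$ for every $z$.*

The next assumption relaxes exclusion. Fix $\delta\in(0,1]$.

**Assumption 2.3** (Approximate Exclusion). *For all $z,w$, we have $|\mathbb E[Y(z,w)-Y(w)\mid G]|\le\delta$ almost surely.*

We say that exclusion is *exact* if $Y(z,w)$ does not depend on $z$. Finally, fix $\rho\in(0,1)$ and an integer $k\ge1$.

**Assumption 2.4** (Full Complier Share). *The share $\gamma=P(C)$ is at least $\rho$.*

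**Assumption 2.5** (Independence of Order $k$). *Every collection of at most $k$ of the variables $G_1,\dots,G_T$ is independent.*

Order $1$ imposes nothing, and order $T$ is mutual independence.

Pham and Chen also allow covariates, interim outcomes, and sequential randomization. Our lower bounds use none of these, and without them their independence assumption is the case $k=2$. Our upper bounds use only the laws of $(W(z),Y(z,W(z)))$, which inverse probability weighting recovers under sequential randomization as well.

For two different regimes $w,w'\in\{0,1\}^T$, the LATRE is
$$\tau=\mathbb E[Y(w)-Y(w')\mid C].$$
We say that two populations *have the same data* if they give the same law of $(Z,W,Y)$. Our object of study is
$$\omega_{T,k}(\delta)=\sup\{|\tau(P)-\tau(P')| : P,P'\text{ satisfy Assumptions 2.1–2.5 and have the same data}\}.$$
This is the largest possible width of the identified set. Even with an infinite sample, every method has worst-case error at least $\omega_{T,k}(\delta)/2$. Our bounds on $\omega_{T,k}(\delta)$ hold for every choice of $w\ne w'$.

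## 3. Sensitivity Results for the Two-Period Model

Let $T=2$ and $w=(1,1)$, and put $B(z)=\mathbb E[Y\mathbf 1\{W=w\}\mid Z=z]$. Under exact exclusion,
$$\gamma\,\mathbb E[Y(w)\mid C]=B(1,1)-B(0,1)-B(1,0)+B(0,0).\tag{3.1}$$
With independently drawn instruments, this is what Pham and Chen's weight $\kappa$ gives when expanded.

A user of type $(\mathsf a,\mathsf c)$ or $(\mathsf c,\mathsf a)$ appears in two terms of (3.1), and a user of type $(\mathsf a,\mathsf a)$ appears in all four. Each appearance with $z\neq w$ can carry a direct effect. The error in (3.1) is therefore at most
$$\delta\{P(\mathsf a,\mathsf c)+P(\mathsf c,\mathsf a)+3P(\mathsf a,\mathsf a)\}.$$
With $s$ periods of noncompliance, the multiplier becomes $2^s-1$. Hence a rare type can dominate the bias. We now ask whether other weights avoid this.

## 4. Main Sensitivity Results

### 4.1 First Step Reduction

Fix $w$. Let $S=\{j:G_j\ne\mathsf c\}$, $N=|S|$, and $F=\{W(w)=w\}$. Let $z^A$ be $w$ with the coordinates in $A$ reversed. Then
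$$W(z^A)=w\iff F\text{ occurs and }A\subseteq S.\tag{4.1}$$
For $0\le j\le T$, define
$$b_j=\binom Tj^{-1}\sum_{|A|=j}\mathbb E[Y\mathbf 1\{W=w\}\mid Z=z^A],\qquad h_j(s)=\binom sj\Big/\binom Tj.$$
The $h_j$ form a basis for functions on $\{0,\dots,T\}$ and take values in $[0,1]$. For $p=\sum_jc_jh_j$, we write $\|p\|=\sum_j|c_j|$. We write $\mathbf 1_i$ for the indicator of the point $i$.

**Lemma 4.1.** *Under Assumptions 2.1–2.4, every $p=\sum_j c_jh_j$ satisfies*
$$\Big|\sum_jc_jb_j-\gamma\,\mathbb E[Y(w)\mid C]\Big|\le\mathbb E\big[|p(N)-\mathbf 1_0(N)|\mathbf 1_F\big]+\delta\sum_{j\ge1}|c_j|\,\mathbb E[h_j(N)\mathbf 1_F].$$

*Proof.* The event in (4.1) is determined by $G$. So $b_j$ differs from $\mathbb E[Y(w)h_j(N)\mathbf 1_F]$ by at most $\delta\,\mathbb E[h_j(N)\mathbf 1_F]$, and the two agree for $j=0$. Sum over $j$, and use $0\le Y(w)\le1$ and $C=\{N=0\}\subseteq F$. ∎

The choice $c_j=(-1)^j\binom Tj$ gives $p=\mathbf 1_0$. We call $\gamma^{-1}\sum_j c_jb_j$ with these coefficients the *inclusion–exclusion formula*. Replacing $Y$ by $1$ in the sum shows that $\gamma$ is identified. The formula's bias for $\mathbb E[Y(w)\mid C]$ is at most
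$$\delta\,\mathbb E[(2^N-1)\mathbf 1_F]/\gamma.\tag{4.2}$$
For $\delta\le1/2$, this bound is attained by a baseline mean of $1/2$ and direct effects $(-1)^{|A|}\delta$ at each $z^A\ne w$.

Applying Lemma 4.1 to both regimes in both populations gives, for every $p$,
$$\omega_{T,k}(\delta)\le\frac4\rho\Big(\max_s|p(s)-\mathbf 1_0(s)|+\delta\|p\|\Big).\tag{4.3}$$

We turn to lower bounds. Given a law $\nu$ on $\{0,\dots,T\}$, draw $N\sim\nu$ and then a uniformly random set $S$ of size $N$. The user complies outside $S$ and takes treatment $w_j$ regardless of the instrument when $j\in S$. We say that these types are *generated by $\nu$*. For a real function $\mu$ on $\{0,\dots,T\}$, put
$$m_j(\mu)=\sum_s\mu(s)h_j(s).$$

**Lemma 4.2.** *Suppose that $\nu(0),\nu(T)>0$, that $|\mu|\le\nu$, and that $|m_j(\mu)|\le\delta\nu(T)$ for $0\le j\le T$. There are two populations with binary outcomes, types generated by $\nu$, and the same data, such that:*

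*(i) in the first, exclusion is exact and $\tau=\mu(0)/(2\nu(0))$;*

*(ii) in the second, Assumption 2.3 holds, treatment affects nobody, and $\tau=0$.*

*Proof.* Let $U$ be uniform on $[0,1]$ and independent of the types. Let $Z$ be independent of both, with any law of full support. In the first population, set
$$Y(z,w)=\mathbf 1\Big\{U\le\frac12+\frac{\mu(N)}{2\nu(N)}\Big\},\qquad Y(z,\tilde w)=\mathbf 1\Big\{U\le\frac12\Big\}\quad(\tilde w\ne w).$$
In the second, set for every regime $\tilde w$
$$Y(z^A,\tilde w)=\mathbf 1\Big\{U\le\frac12+\mathbf 1\{N=T\}\frac{m_{|A|}(\mu)}{2\nu(T)}\Big\}.$$
Claims (i) and (ii) are immediate. In the second population, only users with $N=T$ and $|U-1/2|\le\delta/2$ have outcomes that respond to the instruments.

The law of $(Z,W)$ is common to the two populations. Users with $N=T$ always have $W=w$, so $Y$ is a fair coin in both populations given $Z$ and any value of $W$ other than $w$. Finally, $P(A\subseteq S\mid N)=h_{|A|}(N)$, so both populations have
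$$P(Y=1,W=w\mid Z=z^A)=\tfrac12P(A\subseteq S)+\tfrac12m_{|A|}(\mu).\qquad∎$$

The next lemma lets us impose the remaining assumptions; see Appendix A for the proof. Put
$$d_k=\frac12\Big(\frac{1-\rho}{4k}\Big)^k.$$

**Lemma 4.3.** *Let $T\ge k$, and let $\sigma\ge0$ be a function on $\{0,\dots,T\}$ with $\sum_s\big(1+\binom sk\big)\sigma(s)\le d_k$. Then there is a law $\nu\ge\sigma$ whose generated types satisfy Assumptions 2.4 and 2.5.*

### 4.2 The Order of Independence

Independence of order $k$ controls the first $k$ terms of inclusion–exclusion. The next term can be imitated by a direct effect on users who never comply. This leads to the following theorem, also proved in Appendix A.

**Theorem 4.4.** *Fix $\rho\in(0,1)$, $\delta\in(0,1]$, and $k\ge1$.*

*(i) Under Assumptions 2.1–2.4 and mutual independence of $G_1,\dots,G_T$, the inclusion–exclusion formula for $\tau$ has bias at most $2\delta(1-\rho)/\rho^2$.*

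*(ii) For every $T$,*
$$\omega_{T,k}(\delta)\le\frac4\rho\Big(e^{1/\rho}\delta+\frac1{\rho^kk!}\Big).$$

*(iii) For every $T\ge(k+1)^{k+1}/\delta$,*
$$\omega_{T,k}(\delta)\ge\frac1{16(k+2)}\Big(\frac{1-\rho}{8k}\Big)^k.$$

The terms depending on $k$ in (ii) and (iii) both have logarithm $-k\log k+O(k)$. So for any fixed $K>4e^{1/\rho}/\rho$, the least $k$ with $\sup_T\omega_{T,k}(\delta)\le K\delta$ is
$$(1+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\to0.$$

### 4.3 The Sharp Exponent

We now fix $k$. By Lemma 4.3, a share of order $T^{-k}$ can have $N=T$. The bias (4.2) can then be of order $\delta2^T/T^k$. Much better weights exist.

**Lemma 4.5.** *For each $\eta\in(0,1/20]$ there is $\theta>0$ such that, whenever $\sqrt T\le R\le\theta T$, some real function $p$ satisfies*
$$\|p\|\le2e^{(\pi/4+2\eta)R},\qquad\max_s|p(s)-\mathbf 1_0(s)|\le\frac8{\sqrt\eta}\,e^{-(1-10\eta)R^2/(8T)}.$$

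There is also a matching obstruction, whose tails are light enough for Lemma 4.3.

**Lemma 4.6.** *For each $k\ge1$ and $\eta\in(0,1/20]$ there are $c,\theta,T_0>0$ such that, whenever $T\ge T_0$ and $0\le R\le\theta T$, some real function $\mu$ satisfies*
$$\sum_s\Big(1+\binom sk\Big)|\mu(s)|\le1,\qquad\max_j|m_j(\mu)|\le T^{-k}e^{-(\pi/4-\eta)R},\qquad\mu(0)\ge c\,e^{-(1+3\eta)R^2/(8T)}.$$

The proofs are in Appendices B and C. Both start from the generating function $(1-x)^T$ of the inclusion–exclusion coefficients. The substitution $x=\tanh^2u$ turns it into a characteristic function. Frequencies below $R$ give the weights, and frequencies above $R$ give the obstruction. Together the lemmas imply our main theorem.

**Theorem 4.7.** *Fix $k\ge1$, $\rho\in(0,1)$, and $\varepsilon>0$. There are $K,\theta,T_0>0$ such that, if $T\ge T_0$ and $L=\log(1/\delta)\le\theta T$, then*
$$\frac1K\exp\Big\{-\Big(\frac2{\pi^2}+\varepsilon\Big)\frac{L^2}T\Big\}\le\omega_{T,k}(\delta)\le K\exp\Big\{-\Big(\frac2{\pi^2}-\varepsilon\Big)\frac{L^2}T\Big\}.$$
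*The lower bound is achieved by a pair of populations as in Lemma 4.2. In particular, as $T\to\infty$, $\omega_{T,k}(\delta_T)\to0$ if and only if $\log(1/\delta_T)/\sqrt T\to\infty$.*

*Proof.* We take $\eta$ small in terms of $\varepsilon$, and then $\theta$ small in terms of $\eta$ and $k$.

For the upper bound, put $R=L/(\pi/4+3\eta)$. If $R<\sqrt T$, then $L^2/T<1$ and the trivial bound $\omega_{T,k}(\delta)\le2$ suffices. Otherwise take $p$ from Lemma 4.5. Then $\delta\|p\|\le2e^{-\eta R}\le2e^{-R^2/(8T)}$, so (4.3) gives
$$\omega_{T,k}(\delta)\le\frac4\rho\Big(\frac8{\sqrt\eta}+2\Big)\exp\Big\{-\frac{1-10\eta}{8(\pi/4+3\eta)^2}\frac{L^2}T\Big\}.$$

For the lower bound, put $R=L/(\pi/4-\eta)$ and take $\mu$ from Lemma 4.6. Lemma 4.3 applies to $\sigma=(d_k/3)(|\mu|+T^{-k}\mathbf 1_T)$. The resulting law $\nu$ and the function $d_k\mu/3$ satisfy the hypotheses of Lemma 4.2. Hence
$$\omega_{T,k}(\delta)\ge\frac{cd_k}6\exp\Big\{-\frac{1+3\eta}{8(\pi/4-\eta)^2}\frac{L^2}T\Big\}.$$
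Both coefficients of $L^2/T$ tend to $2/\pi^2$ as $\eta\to0$. The last claim follows from the two bounds and the fact that $\omega_{T,k}$ is nondecreasing in $\delta$. ∎

The exponent does not depend on $k$. At this scale, pairwise independence gives no more protection than no independence at all.

The two lemmas also answer a question about Boolean functions. Let $\mathrm{wt}_\varepsilon(\mathrm{OR}_T)$ be the least sum of absolute coefficients of a multilinear polynomial that is within $\varepsilon$ of OR on $\{0,1\}^T$. Appendix D proves the following.

**Corollary 4.8.** *If $T\to\infty$, $\varepsilon\to0$, and $\log(1/\varepsilon)=o(T)$, then*
$$\log\mathrm{wt}_\varepsilon(\mathrm{OR}_T)=\big(\pi/\sqrt2+o(1)\big)\sqrt{T\log(1/\varepsilon)}.$$

## 5. Application

### 5.1 Example Setup

We return to advertisements. Let $T\ge8$, let $w=(0,\dots,0)$ be the regime of never clicking, and let ads be displayed by independent fair coins. The set $S$ contains the periods in which a user would ignore the ad. Nobody clicks an ad that is not displayed. Put
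$$q=\frac{17T-45}{20T(T-1)(T-2)},$$
and define $\nu$ and $\mu$ as follows, with both zero elsewhere.

| $s$ | $0$ | $1$ | $2$ | $3$ | $T$ |
|---|---|---|---|---|---|
| $\nu(s)$ | $1/10$ | $2/5+(T-2)q$ | $2/5-(T-1)q$ | $1/10$ | $q$ |
| $\mu(s)$ | $-1/10$ | $3/10$ | $-3/10$ | $1/10$ | $0$ |

For $T\ge8$ we have $(T-1)q\le1/10$, so $\nu$ is a law and $|\mu|\le\nu$. Also, $\mathbb EN=3/2$ and $\mathbb E[N(N-1)]=\frac94(1-1/T)$. The events $\{j\in S\}$ are therefore pairwise independent, each with probability $3/(2T)$. The only nonzero $m_j(\mu)$ is $m_3(\mu)=1/\big(10\binom T3\big)$, so Lemma 4.2 applies with $\delta=12/(17T-45)$.

### 5.2 Example Result

Suppose that the second population of Lemma 4.2 is the true one. Clicking has no effect on anyone. Every user buys with probability $1/2$, except that users who never click become slightly more likely to buy when shown exactly three ads. That increase is $m_3(\mu)/(2q)=6/(17T-45)$.

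The first population has the same data and satisfies every assumption of Pham and Chen, so no specification test can detect the violation. Any formula that is correct under their assumptions reports that clicking raises the purchase probability of full compliers from $0$ to $1/2$.

| $T$ | Share who never click | Direct effect on them | Share of all users directly affected | True effect | Reported effect |
|---|---|---|---|---|---|
| 10 | $8.7\times10^{-3}$ | 0.048 | $4.2\times10^{-4}$ | 0 | 0.5 |
| 30 | $9.5\times10^{-4}$ | 0.013 | $1.2\times10^{-5}$ | 0 | 0.5 |
| 100 | $8.5\times10^{-5}$ | 0.0036 | $3.1\times10^{-7}$ | 0 | 0.5 |

*Table 1: Population values in the example, rounded.*

With mutually independent types and the same per-period rates, the full complier share would be $(1-3/(2T))^T>0.18$, and Theorem 4.4(i) would bound the bias by $O(1/T)$. Here the share is $1/10$. So the example also shows that the product formula for this share in Pham and Chen's Section 4.2 does not follow from their pairwise assumption, although the share remains identified.

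## 6. Conclusions

Exact identification of complier effects with several treatments is due to Pham and Chen (2016), Blackwell (2017), Blackwell and Pashley (2023), and Picchetti (2026). Sojitra and Syrgkanis (2024) let treatment depend on earlier instruments while keeping outcome exclusion exact. Conley, Hansen and Rossi (2012), Diegert, Masten and Poirier (2026), and Duarte (2026) study sensitivity to exclusion in static models. We know of no earlier result on how this sensitivity grows with the horizon of a regime.

Several of our tools have precedents. Truncating inclusion–exclusion under limited independence, as in Theorem 4.4(ii), is the argument of Even et al. (1998). Building exchangeable $k$-wise independent variables by matching binomial moments is standard; see Peled, Yadin and Yehudayoff (2011). Polyanskiy, Suresh and Wu (2017) use complex analysis on a related pair of extremal problems in population recovery. The order of growth in Corollary 4.8 follows from Huang and Viola (2022) and Gao and Gao (2026, Lemmas 4.2 and 5.1); see also Chattopadhyay, Dahiya and Lovett (2025). Gao and Gao also use mixtures of product laws as hard instances. What we add is the leading constant, its validity under every fixed order of independence, and the consequences for identification.

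Our bounds concern the worst case, and a particular data distribution may be far more informative. We have not found the exact exponent when $\log(1/\delta)$ is a fixed multiple of $T$, or when $k$ grows with $T$. For applied work, (4.2) gives a check: its multiplier equals $\gamma^{-1}\sum_{A\ne\emptyset}P(W=w\mid Z=z^A)$, which depends only on the first stage.

## Appendix A. Proofs of Lemma 4.3 and Theorem 4.4

### A.1 Proof of Lemma 4.3

Put $\lambda=(1-\rho)/2$, and let $\beta$ be the binomial law with parameters $T$ and $\lambda/T$. Then $\beta(0)\ge1-\lambda$. For $1\le i\le k$,
$$\beta(i)\ge(\lambda/i)^i(1-\lambda)\ge\tfrac12(\lambda/k)^k.$$
Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. They equal $0$ or $1$ at the nodes, and for integers $s>k$,
$$|\ell_i(s)|=\frac{s(s-1)\cdots(s-k)}{(s-i)\,i!\,(k-i)!}\le\binom ki\binom sk.$$
Hence $t_i=\sum_s\sigma(s)\ell_i(s)$ satisfies $|t_i|\le2^kd_k=\frac12(\lambda/k)^k$. Define
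$$\nu=\beta+\sigma-\sum_{i=0}^kt_i\mathbf 1_i.$$
Then $\nu\ge\sigma$ and $\nu(0)\ge1-2\lambda=\rho$. By Lagrange interpolation, $\nu$ and $\beta$ give the same integral to every polynomial of degree at most $k$. So $\nu$ is a law, and $P(A\subseteq S)=(\lambda/T)^{|A|}$ whenever $|A|\le k$. This is independence of order $k$. ∎

### A.2 Proof of Theorem 4.4

(i) Let $y_j=P(W_j(0)=W_j(1)=w_j)/P(G_j=\mathsf c)$ and $t=\prod_j(1+y_j)$. Then $1\le t\le1/\gamma\le1/\rho$. By independence, the multiplier of $\delta$ in (4.2) is
$$\prod_j(1+2y_j)-t\le t^2-t\le(1-\rho)/\rho^2.$$
Add the bounds for the two regimes.

(ii) For $k=1$ the bound exceeds $2$, so assume $k\ge2$. Put $\Lambda=\mathbb EN$. Pairwise independence gives $\operatorname{Var}N\le\Lambda$. Since $P(N=0)\ge\rho$, Chebyshev's inequality gives $\Lambda\le1/\rho$. Independence of order $k$ gives $\mathbb E\binom Nj\le\Lambda^j/j!$ for $j\le k$.

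Take $p(s)=\sum_{j<k}(-1)^j\binom sj$. Then $p(0)=1$, and $|p(s)|=\binom{s-1}{k-1}\le\binom sk$ for $s\ge1$. The error in Lemma 4.1 is thus at most $\Lambda^k/k!+\delta e^\Lambda$. Apply this to both regimes in both populations, and divide by $\gamma$.

(iii) Put
$$\alpha=\frac{d_k}{(k+2)2^{k+2}},\qquad\mu(s)=\alpha(-1)^s\binom{k+1}s,\qquad\sigma=|\mu|+\frac{d_k}{4T^k}\mathbf 1_T.$$
Each of the two parts of $\sigma$ contributes at most $d_k/2$ to the sum in Lemma 4.3. Let $\nu$ be the law that the lemma provides.

For $j\le k$, $m_j(\mu)$ is a difference of order $k+1$ of a polynomial of degree $j$, so it vanishes. For $j>k+1$, $h_j$ vanishes on the support of $\mu$. Finally, $\binom T{k+1}\ge(T/(k+1))^{k+1}\ge T^k/\delta$, so
$$|m_{k+1}(\mu)|=\alpha\Big/\binom T{k+1}\le\frac{\alpha\delta}{T^k}\le\delta\nu(T).$$
Lemma 4.2 gives $\omega_{T,k}(\delta)\ge\alpha/2$, which is the stated bound. ∎

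## Appendix B. Proof of Lemma 4.5

### B.1 Change of Variable

Let $u=a+iv$ with $|v|\le\pi/4$, and let $x=\tanh^2u$. Then $1-x=\operatorname{sech}^2u$, and
$$|x|=\frac{\sinh^2a+\sin^2v}{\sinh^2a+\cos^2v},\qquad|1-x|=\frac1{\sinh^2a+\cos^2v}.$$
The common denominator is at least $\cos^2v$ and at least $\frac12\cosh^2a$. Therefore
$$\frac{1-|x|}{|1-x|}=\cos2v,\qquad|x|+|1-x|\le1+2\tan^2v,\qquad|x|\le\min(1,2|u|^2).\tag{B.1}$$
Every $x$ in the open unit disc arises from $u=\pm\operatorname{artanh}\sqrt x$, with $|v|<\pi/4$. An even holomorphic function of $u$ on this strip is a holomorphic function of $x$ on the disc.

### B.2 Coefficient Estimate

For $f(x)=\sum_{j\geq 0} f_jx^j$ holomorphic on the disc, define $f^\sharp=\sum_{j=0}^Tf_jh_j$. Then $f^\sharp(0)=f(0)$ and $((1-x)^T)^\sharp=\mathbf 1_0$.

**Lemma B.1.** *Let $1\le s\le T-1$, $M=T-s+1$, and $0<\eta<1$, with $\eta M\ge2$. Then*
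$$|f^\sharp(s)|\le\frac4{\sqrt\eta}\max_{|x|=s/T}|f(x)|\,e^{-2(1-\eta)Mv^2}.$$

*Proof.* For $j\le s$ we have $\binom Tsh_j(s)=\binom{T-j}{s-j}$. So $\binom Tsf^\sharp(s)$ is the coefficient of $x^s$ in $f(x)(1-x)^{-M}$. Put $r=s/T$ and
$$P_i=\binom{M+i-1}ir^i(1-r)^M\qquad(i\ge0).$$
Cauchy's formula on the circle $x=re^{i\phi}$, together with (B.1), gives
$$|f^\sharp(s)|\le\frac1{2\pi P_s}\int_0^{2\pi}|f(x)|(\cos2v)^M\,d\phi.\tag{B.2}$$

The $P_i$ form a negative binomial law with variance $V=Mr/(1-r)^2$. The ratio $P_{i+1}/P_i=r(M+i)/(i+1)$ decreases in $i$ and equals $1$ at $i=s-1$, so $s$ is a mode. By Chebyshev's inequality, some set of at most $1+4\sqrt V$ integers has mass at least $3/4$. Thus $1/P_s\le\frac43(1+4\sqrt V)$.

Next, (B.1) and Bernoulli's inequality give
$$(\cos2v)^{-\eta M}=\Big(1+\frac{4r\sin^2(\phi/2)}{(1-r)^2}\Big)^{\eta M/2}\ge1+2\eta V\sin^2(\phi/2).$$
So the mean of $(\cos2v)^{\eta M}$ over the circle is at most $(1+2\eta V)^{-1/2}$. By Cauchy–Schwarz,
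$$\frac43\cdot\frac{1+4\sqrt V}{\sqrt{1+2\eta V}}\le\frac43\sqrt{1+8/\eta}\le\frac4{\sqrt\eta}.$$
Bound the remaining factor $(\cos2v)^{(1-\eta)M}$ in (B.2) using $\cos2v\le e^{-2v^2}$. ∎

### B.3 Construction of the Weights

We take $\theta$ sufficiently small in terms of $\eta$. Since $\sqrt T\le R\le\theta T$ forces $T\ge\theta^{-2}$, we may also assume that $T$ is large.

The hyperbolic secant law has density $\frac12\operatorname{sech}(\pi\xi/2)$ and characteristic function $\operatorname{sech}u$. Let $\Xi$ be the sum of $2T$ independent variables with this law. Then
$$\mathbb E\cos(\Xi u)=(1-x)^T,\qquad\mathbb Ee^{t\Xi}=\sec^{2T}t\quad(|t|<\pi/2).$$
Define two holomorphic functions on the disc, both with real coefficients:
$$f(x)=\mathbb E[\cos(\Xi u)\mathbf 1\{|\Xi|\le R\}],\qquad D(x)=(1-x)^T-f(x).$$
Put $t=R/(4T)$. Since $|\cos(\xi u)|\le e^{|\xi||v|}$,
$$|f(x)|\le e^{R|v|}\le e^{\pi R/4},\qquad|D(x)|\le2e^{-tR}\sec^{2T}(|v|+t).\tag{B.3}$$
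Our function is
$$p(s)=(1-s/T)^nf^\sharp(s),\qquad n=\lceil\eta R\rceil.$$

Cauchy's estimates give $\|f^\sharp\|\le(T+1)e^{\pi R/4}\le e^{(\pi/4+\eta)R}$. With $h_{T+1}=0$, we have
$$(s/T)h_j(s)=(j/T)h_j(s)+(1-j/T)h_{j+1}(s).$$
So multiplication by $1-s/T$ at most doubles the norm. Hence $\|p\|\le2e^{(\pi/4+2\eta)R}$.

### B.4 Approximation Error

Put $\zeta=e^{-3/\eta}$. We consider three ranges of $s$.

*First, let $0\le s\le\eta T$.* On $|x|=s/T$, (B.1) gives $\cos2v\ge(1-\eta)/(1+\eta)$, so $|v|\le|\tan v|\le\sqrt\eta$. We may assume $t\le\sqrt\eta$.

For $0\le y\le1$ we have $2\log\sec y\le y^2+y^4/4$. Indeed, $2\log\sec y-y^2$ has a power series with nonnegative coefficients starting at $y^4$, and the inequality holds at $y=1$. Thus (B.3) gives
$$|D(x)|\le2\exp\{-tR+(1+\eta)T(|v|+t)^2\}.$$
Also $(1-\eta)M\ge(1-2\eta)T$. Maximizing a quadratic in $|v|$ gives
$$(1+\eta)(|v|+t)^2-(2-4\eta)v^2\le\frac{(1+\eta)(2-4\eta)}{1-5\eta}t^2\le2(1+10\eta)t^2.$$
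For $s\ge1$, Lemma B.1 now yields
$$|D^\sharp(s)|\le\frac8{\sqrt\eta}e^{-tR+2(1+10\eta)Tt^2}=\frac8{\sqrt\eta}e^{-(1-10\eta)R^2/(8T)}.$$
The same bound holds for $s=0$, since $D^\sharp(0)=D(0)$ and $v=0$ there. Because $f^\sharp=\mathbf 1_0-D^\sharp$, we have $|p(s)-\mathbf 1_0(s)|\le|D^\sharp(s)|$.

*Second, let $\eta T<s\le(1-\zeta)T$.* Here $M\ge\zeta T\ge4$. Apply Lemma B.1 to $f$ with $1/2$ in place of $\eta$:
$$|f^\sharp(s)|\le6\max_ve^{R|v|-Mv^2}\le6e^{R^2/(4\zeta T)}.$$
Since $(1-s/T)^n\le e^{-\eta^2R}$ and $R/T\le\theta$, we get $|p(s)|\le6e^{-R^2/(8T)}$ for small $\theta$.

*Third, let $s>(1-\zeta)T$.* Then $|p(s)|\le\zeta^{\eta R}\|f^\sharp\|\le e^{-2R}\le e^{-R^2/(8T)}$. ∎

## Appendix C. Proof of Lemma 4.6

With $x=\tanh^2u$, define
$$g(u)=\frac{e^{iRu}}{(1-iu\sqrt T)^{2k+2}},\qquad\mu_0(s)=\sqrt T\int_{\mathbb R}\binom Tsx^s(1-x)^{T-s}g(u)\,du.$$
The function $\mu_0$ is real, because $g(-u)=\overline{g(u)}$ for real $u$. For $u=a+iv$ with $0\le v\le\pi/4$, the integrand is holomorphic, $|x|\le1$, and
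$$|g(u)|\le e^{-Rv}(1+T|u|^2)^{-k-1}.\tag{C.1}$$
We may therefore move the line of integration to any height in $[0,\pi/4]$. We will use $\sqrt T\int_{\mathbb R}(1+Ta^2)^{-1}da=\pi$.

### C.1 The Moments

The binomial theorem gives $m_j(\mu_0)=\sqrt T\int x^jg(u)\,du$. Move the line to $v=\pi/4$, where $|u|^2\ge1/2$. By (C.1),
$$|m_j(\mu_0)|\le\pi(2/T)^ke^{-\pi R/4}.\tag{C.2}$$

### C.2 The Weighted Mass

Move the line to $v=R/(4T)$, and take $\theta$ small enough that $v\le\pi/4$ and $\tan^2v\le(1+\eta)v^2$. Put $H=|x|+|1-x|\ge1$. By (B.1),
$$\sum_s\Big(1+\binom sk\Big)\binom Ts|x|^s|1-x|^{T-s}=H^T+\binom Tk|x|^kH^{T-k}\le2^k(1+T|u|^2)^ke^{2T\tan^2v}.$$
Combining this with (C.1) gives
$$\sum_s\Big(1+\binom sk\Big)|\mu_0(s)|\le2^k\pi\,e^{2T\tan^2v-Rv}\le2^k\pi\,e^{-(1-\eta)R^2/(8T)}.\tag{C.3}$$

### C.3 The Mass at Zero

The substitution $y=(1+\tanh u)/2$ and the beta integral give
$$I(\xi):=\int_{\mathbb R}e^{i\xi u}\operatorname{sech}^{2T}u\,du=\frac{2^{2T-1}|\Gamma(T+i\xi/2)|^2}{\Gamma(2T)}>0.$$
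By the product formula for the gamma function,
$$\frac{I(\xi)}{I(0)}=\prod_{l\ge0}\Big(1+\frac{\xi^2}{4(T+l)^2}\Big)^{-1}\ge e^{-\xi^2/(4(T-1))}.$$
Also $I(0)\ge\sqrt{\pi/T}$, since $\cosh u\le e^{u^2/2}$.

Let $Q$ have the gamma law with shape $2k+2$ and scale $1$. Then $g(u)=\mathbb Ee^{iu(R+Q\sqrt T)}$ for real $u$, so $\mu_0(0)=\sqrt T\,\mathbb EI(R+Q\sqrt T)$. Markov's inequality gives $P(Q\le4k+4)\ge1/2$. Hence, for large $T$,
$$\mu_0(0)\ge\frac{\sqrt\pi}2\exp\Big\{-\frac{(R+(4k+4)\sqrt T)^2}{4(T-1)}\Big\}\ge c'e^{-(1+\eta)R^2/(4T)},\tag{C.4}$$
where $c'>0$ depends only on $k$ and $\eta$. The last step uses $(R+y)^2\le(1+\eta/2)R^2+(1+2/\eta)y^2$.

Finally, take $\theta\le8\eta$, so that $R^2/(8T)\le\eta R$, and set
$$\mu=(2^k\pi)^{-1}e^{(1-\eta)R^2/(8T)}\mu_0.$$
The three claims follow from (C.3), (C.2), and (C.4), respectively. ∎

## Appendix D. Proof of Corollary 4.8

Passing from OR to $1-\mathrm{OR}$ changes the weight by at most $1$. Averaging a polynomial over permutations of its variables increases neither its error nor its weight. The average of the monomials of degree $j$ equals $h_j(s)$ at a point with $s$ ones. It therefore suffices to find the least $\|p\|$ subject to $\max_s|p(s)-\mathbf 1_0(s)|\le\varepsilon$.

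Fix $\eta$ and put $R_0=\sqrt{8T\log(1/\varepsilon)}$. Then $\sqrt T\ll R_0\ll T$ and $\log(1/\varepsilon)=o(R_0)$. In Lemma 4.5, choose $R=(1+o(1))R_0/\sqrt{1-10\eta}$ so that the error bound equals $\varepsilon$. This gives an admissible $p$ with $\log\|p\|\le(\pi/4+2\eta)R+\log2$.

Conversely, apply Lemma 4.6 with $k=1$, and choose $R=(1+o(1))R_0/\sqrt{1+3\eta}$ so that its lower bound on $\mu(0)$ equals $2\varepsilon$. Every admissible $p=\sum_j c_jh_j$ satisfies
$$2\varepsilon\le\mu(0)=\sum_s\mu(s)\big(\mathbf 1_0(s)-p(s)\big)+\sum_jc_jm_j(\mu)\le\varepsilon+\|p\|e^{-(\pi/4-\eta)R}.$$
So $\log\|p\|\ge(\pi/4-\eta)R-\log(1/\varepsilon)$. Letting $\eta\to0$, both bounds become $(\pi/4+o(1))R_0$, which is the claim. ∎
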